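# Calibration of a Half-Frozen Exchange Algorithm in Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether MCMC runs that start at the data and stop far from equilibrium can give correct error bars for an unnormalized model. We modify the double Metropolis–Hastings sampler as follows. The auxiliary run passes forward and then backward through $m$ layers of local reversible updates, and the random numbers of the forward half are drawn once and reused. Given one observation of a correctly specified Markov random field on $n$ sites, we prove that the invariant distribution $\pi_n$ of the parameter chain is nearly normal and that its credible intervals and ellipsoids have nearly nominal coverage. Both errors are at most

$$K^{C}n^{-1/4},$$

where $C$ is an absolute constant. The number $K$ bounds $\log n$, the dimension, $m$, the size of the neighborhoods reached by the run, and the constants in conditions on smoothness, identifiability and step size. The result holds for every $m\ge1$. It requires neither mixing of the auxiliary run, nor decay of correlations, nor concavity of the likelihood. For exponential families, an approximate draw from $\pi_n$ costs $nK^{O(1)}$ single-site updates. In a low-temperature Ising example, equal-tailed intervals from $\pi_n$ are asymptotically calibrated while those from the exact posterior have vanishing coverage.

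**MSC 2020 subject classifications:** Primary 62F15, 62M40; secondary 60J22, 65C05.

**Keywords and phrases:** Contrastive Divergence, Exchange Algorithm, Markov Random Field, Invariant Distribution, Bernstein–von Mises Theorem.

## 1. Introduction

Contrastive Divergence (CD) [1] fits an unnormalized model by comparing the data with the output of a short MCMC run started at the data. Its Bayesian counterpart is the double Metropolis–Hastings (DMH) sampler [2], which substitutes such a run for the exact draw in the exchange algorithm [3]. Given the data, either method is a Markov chain on the parameter space. The statistical question is what the invariant distribution of this chain says about the true parameter.

Wu, Jiang, Jin and Wong [4] took this view of CD in exponential families. They proved positive Harris recurrence, concentration of the invariant distribution and consistency, provided that the run is long enough relative to its spectral gap. Glaser, Huang and Gretton [5] obtained the parametric rate under a similar condition. These results concern point estimation. For DMH, the bounds in [6, 7] require the auxiliary run to approach equilibrium, and the survey [8] notes the lack of guarantees at practical run lengths.

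This paper shows that short runs can support calibrated inference at every run length, if exactly half of their randomness is frozen. Three matrices govern a chain of this kind: the slope of its estimating function, the covariance of its Monte Carlo noise, and the sampling covariance of the estimating function. In general they differ. Freezing the first half of the run makes all three agree to first order. The run length then affects the width of a credible set but not its limiting coverage. Our bound is non-asymptotic, allows the dimension and the run length to grow, and applies to a single dependent observation.

Calibrated posteriors for i.i.d. discrete data have been built from the discrete Fisher divergence, using a bootstrap [9] or empirical likelihood [10]. For a single field, Besag's coding likelihood [11] and the limit theorem of Comets and Janžura [12] work regardless of phase transitions. These methods rest on single-site conditional probabilities. Our algorithm reduces to the coding posterior when it has one heat-bath layer. For i.i.d. data and a kernel with a spectral gap, it approaches full efficiency as layers are added.

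Several ingredients are borrowed. Conditional independence given the midpoint of a run is the idea behind the tests of Besag and Clifford [13]; see [14] for recent confidence regions based on it. Reuse of random numbers across parameter values is standard in indirect inference [15]. Our limiting kernel is the penalty method of Ceperley and Dewing [16], and large-sample limits of noisy Metropolis kernels appear in [17]. The coloring argument comes from [11], and the passage from drift to concentration follows [4].

Section 2 defines the algorithm and Section 3 states the main result. Sections 4 and 5 analyze the auxiliary run and the acceptance ratio. Sections 6–8 establish drift, recurrence and the shape of the invariant distribution, and Section 9 finishes the proof. Section 10 treats exponential families and Section 11 gives examples.

## 2. Half-Frozen Exchange Algorithm in Markov Random Fields

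Consider a graph on $n$ sites, and let $B(v,r)$ be the ball of radius $r$ around $v$. Each site has a Polish state space with a reference probability measure. The model has density

$$p_\theta(x)\propto f_\theta(x)=\exp\Big(\sum_v e_v(\theta,x)\Big),\qquad \theta\in\Theta\subset\mathbb R^d,$$

with respect to the product measure. Each $e_v(\theta,\cdot)$ is a finite sum of bounded functions, each depending on a clique that contains $v$. We observe one configuration $X\sim p_{\theta^*}$. An i.i.d. sample corresponds to a graph without edges.

The auxiliary sampler consists of $m\ge1$ *layers*. Layer $j$ updates a set of pairwise non-adjacent sites. At each such site $v$, it replaces $x_v$ by a measurable function

$$F_{j,v}(\theta,x_{B(v,1)},\text{seed}).$$

This update must be reversible for the conditional law of $x_v$ under $p_\theta$. All seeds are independent. The Markov operator $k_{\theta,j}$ of layer $j$ is therefore self-adjoint on $L^2(p_\theta)$.

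The *forward run* applies layers $1,\dots,m$ to $X$ with seeds $\omega$ and ends at the *midpoint* $U^\theta$. The *backward run* applies layers $m,\dots,1$ to $U^\theta$ with seeds $\omega'$ and ends at $Y^\theta$. Put

$$L(\theta,\theta')=\log\frac{f_{\theta'}(X)\,f_\theta(Y^{\theta'})}{f_\theta(X)\,f_{\theta'}(Y^{\theta'})},\qquad L^+(\theta,\theta')=L(\theta,\theta')+\log\frac{\pi_0(\theta')}{\pi_0(\theta)},$$

where $\pi_0$ is the prior density.

**Definition 2.1.** (half-frozen exchange algorithm) *Draw $\omega$ once and store it. From the current state $\theta$:*

1. *Propose $\theta'$ from $N(\theta,\sigma^2I/n)$ or from the uniform law on $\Theta$, each with probability $1/2$. Reject if $\theta'\notin\Theta$.*
2. *Compute $Y^{\theta'}$ using the stored $\omega$ and a fresh $\omega'$.*
3. *Move to $\theta'$ with probability $\min\{1,e^{L^+(\theta,\theta')}\}$.*

Given $(X,\omega)$, the iterates $\{\theta_t\}$ form a Markov chain, whose kernel we call $P$. Redrawing $\omega$ at every step would give DMH.

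Write $U=U^{\theta^*}$, $Y=Y^{\theta^*}$, $s_v=\nabla_\theta e_v(\theta^*,\cdot)$ and $s=\sum_v s_v$. Define

$$A=\frac1n\operatorname{Cov}(s(Y)\mid U),\qquad \xi=\frac{s(X)-\mathbb E[s(Y)\mid U]}{\sqrt n},\qquad \hat\theta=\theta^*+\frac{A^{-1}\xi}{\sqrt n},$$

with $\hat\theta=\theta^*$ if $A$ is singular. These quantities serve only the analysis. The algorithm never computes them.

**Remark.** The following calculation explains the fraction one half; it is not used in the proofs. Take i.i.d. data and $2m$ steps of one reversible kernel $k$, and freeze the first $j$ steps. Per observation, the slope of $s(X)-s(Y^\theta)$ is $-\bar A$, where $\bar A=\operatorname{Cov}(s_v)-\operatorname{Cov}(k^ms_v)$. The unfrozen noise has covariance $C_j=\operatorname{Cov}(s_v)-\operatorname{Cov}(k^{2m-j}s_v)$, and the frozen part has covariance $2\bar A-C_j$. Both equal $\bar A$ when $j=m$.

## 3. Main Result

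Let $K\ge\max\{2,d,m,\log n\}$ be a number for which the following assumptions hold. They remain true when $K$ is increased.

(A1) $\Theta$ is convex and compact, has diameter at most $K$, and contains the ball of radius $1/K$ around $\theta^*$. The function $\log\pi_0$ is $K$-Lipschitz.

(A2) Each $e_v$ is twice continuously differentiable in $\theta$, with $\|\nabla e_v\|\le M$ and $\|\nabla^2e_v\|\le K$. Every ball of radius $8m+3$ has at most $b$ sites. Here $1\le M,b\le K$.

(A3) For every update map, input, $\theta_0\in\Theta$ and $\varrho>0$, the probability over the seed that the output is non-constant on $\{\theta\in\Theta:\|\theta-\theta_0\|\le\varrho\}$ is at most $K\varrho$.

(A4) For all $\theta\in\Theta$,

$$\Big\|k_{\theta,m}\cdots k_{\theta,1}\sqrt{p_{\theta^*}/p_\theta}\Big\|^2_{L^2(p_\theta)}\le\exp\big(-n\|\theta-\theta^*\|^2/K\big).$$

(A5) $\sigma\ge1/K$ and $\sigma^2dbM^2\le\log K$.

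Assumption (A3) is satisfied, with a constant of order $bM$, by Metropolis updates whose proposals are free of $\theta$ and reversible for the reference measure. Heat-bath updates on a finite alphabet also satisfy it, with an extra factor of the alphabet size.

Assumption (A4) expresses identifiability. Its left side never exceeds $1$ and cannot increase when layers are appended, so it suffices to check the first layer. Section 11 does this for Ising models at every temperature.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Assume (A1)–(A5), let $X\sim p_{\theta^*}$, and put $\epsilon_n=K^Cn^{-1/4}$.*

*(a) For every $(X,\omega)$, the chain $\{\theta_t\}$ is positive Harris recurrent and has a unique invariant distribution $\pi_n$.*

*(b) With probability at least $1-\epsilon_n$ over $(X,\omega)$, we have $A\succeq I/K$ and*

$$\big\|\pi_n-N(\hat\theta,(nA)^{-1})\big\|_{\rm TV}\le\epsilon_n .$$

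*(c) For every convex $E\subset\mathbb R^d$, every $z\ne0$ and every $\alpha\in(0,1)$,*

$$\big|\mathbb P\big((nA)^{1/2}(\hat\theta-\theta^*)\in E\big)-N(0,I)(E)\big|\le\epsilon_n,$$

$$\big|\mathbb P\big(\pi_n\{\theta:z\cdot\theta\le z\cdot\theta^*\}\le\alpha\big)-\alpha\big|\le\epsilon_n .$$

*If $\bar\theta$ and $\bar\Sigma$ are the mean and covariance of $\pi_n$, then*

$$\big|\mathbb P\big((\theta^*-\bar\theta)^\top\bar\Sigma^{-1}(\theta^*-\bar\theta)\le\chi^2_{d,1-\alpha}\big)-(1-\alpha)\big|\le\epsilon_n .$$

*(d) On the event in (b), $\|P^t(\theta_0,\cdot)-\pi_n\|_{\rm TV}\le\epsilon_n$ whenever $\|\theta_0-\theta^*\|\le K/\sqrt n$ and $t\ge K^C$.*

By (c), equal-tailed credible intervals for $z\cdot\theta$ have coverage within $2\epsilon_n$ of their nominal level. If all constants in the assumptions stay fixed, then $K=O(\log n)$. More generally, the errors vanish whenever $K\le n^c$ with $c<1/(4C)$.

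We have not optimized $C$. The theorem concerns the modified algorithm and a correctly specified model. The distribution $\pi_n$ depends on $\omega$, so its credible sets are randomized, and it need not be close to the exact posterior. Outside exponential families, we prove fast convergence of the chain only from the warm start in (d).

## 4. Conditioning on the Midpoint

The bounds in Theorem 3.1 are trivial unless $n$ exceeds a power of $K$. We therefore assume $n\ge K^{C_0}$ for a large absolute constant $C_0$. Since $K\ge\log n$, the number $K$ then exceeds any absolute constant that we need.

A *fixed power* is $K^a$ with $a$ an absolute constant. We write $x\lesssim y$ if $x$ is at most a fixed power times $y$, and $\tilde O(y)$ for a quantity of norm $\lesssim y$. When a statement is made for every fixed power $R$, the hidden exponents and $C_0$ may depend on the exponent of $R$. Only finitely many such $R$ are used. We identify parameters with their local coordinates

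$$h=\sqrt n(\theta-\theta^*),\qquad h'=\sqrt n(\theta'-\theta^*),\qquad \delta=h'-h .$$

After $j$ layers, the value at a site $w$ depends only on the initial values in $B(w,j)$ and the seeds in $B(w,j-1)$. Hence $\nabla e_v(\vartheta,Y^\theta)$ depends only on $X$ and the seeds in $B(v,2m+1)$. Given $U$, the variable $s_v(Y)$ depends only on the backward seeds in $B(v,m)$. It follows that

$$A=\frac1n\sum_va_v\preceq bM^2I,\qquad a_v=\sum_{w\in B(v,2m)}\operatorname{Cov}(s_v(Y),s_w(Y)\mid U).\tag{4.1}$$

Conditioning $Y$ on $U$ is the same as conditioning it on $(X,\omega)$.

**Lemma 4.1.** *If $X\sim p_\theta$, then $X$ and $Y^\theta$ are i.i.d. given $U^\theta$. The same holds if only the updates at sites of a set $S$ are executed and $X$ is drawn from $p_\theta$ conditionally on its values outside $S$.*

*Proof.* Apply detailed balance to each layer in turn. The law of the forward path, read in reverse, is that of a backward run from a stationary state. So $X$ given $U^\theta$ is the end of a backward run, and $Y^\theta$ is the end of an independent one. Updates in $S$ are also reversible for the conditional law given the values outside $S$, which gives the second claim. □

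Thus the data form a finitely dependent field given $U$, however long the correlations of $p_{\theta^*}$ may be.

**Lemma 4.2.** *On the event $\{A\succeq I/K\}$, the conditional laws given $U$ of $A^{-1/2}\xi$ and of $(nA)^{-1/2}(s(Y)-\mathbb E[s(Y)\mid U])$ are within $\tilde O(n^{-1/2})$ of $N(0,I)$, uniformly over convex sets.*

*Proof.* The two laws coincide by Lemma 4.1. We use the following case of the main theorem of Fang [18]. Suppose that $n$ centered random vectors in $\mathbb R^d$ are bounded in norm by $\beta$, have a dependency graph with closed neighborhoods of size at most $b$, and have a sum with covariance $I$. Then the law of the sum differs from $N(0,I)$ on convex sets by at most an absolute constant times $d^{1/4}nb^2\beta^3$. Here we join sites at distance at most $2m$ and take $\beta=2M\sqrt{K/n}$. □

Let $J_v(\theta_0,\varrho)$ be the indicator that $Y^\theta$ and $Y^{\theta_0}$ differ on $B(v,1)$ for some $\theta\in\Theta$ within distance $\varrho$ of $\theta_0$.

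**Lemma 4.3.** $\mathbb E[J_v(\theta_0,\varrho)\mid X]\le2K^3\varrho$.

*Proof.* At most $2mb$ updates can influence the output on $B(v,1)$. If $J_v=1$, one of them is non-constant in $\theta$ at the input it receives in the $\theta_0$-run. That input is independent of the seed of the update, so (A3) and a union bound apply. □

Put $S_v=B(v,4m+1)$, and let $\mathbb E_v$ denote expectation given the values of $X$ outside $S_v$. Call $\zeta_v$ *local* if it depends only on $X$ and the seeds in $S_v$. The variables $a_v$ and $J_v$ are local.

**Lemma 4.4.** *Let $\zeta_v$ be local scalars, $d$-vectors or $d\times d$ matrices with $\|\zeta_v\|\lesssim1$ and $\mathbb E_v\|\zeta_v\|^2\le\nu$. With probability at least $1-e^{-4K^6}$,*

$$\Big\|\sum_v(\zeta_v-\mathbb E_v\zeta_v)\Big\|\lesssim\sqrt{n\nu}+1 .$$

*Proof.* Color the sites greedily with at most $b$ colors, so that sites of equal color are at distance greater than $8m+3$. Within one color, the sets $S_v$ are disjoint and non-adjacent. Condition on $X$ outside their union. By the Markov property, the variables $\zeta_v-\mathbb E_v\zeta_v$ of that color become independent and centered. Apply Bernstein's inequality to each entry and each color, with failure probability $2e^{-5K^6}$, and take a union bound. □

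## 5. Approximation of the Acceptance Ratio

Define

$$g_v(\vartheta,\theta)=\nabla e_v(\vartheta,X)-\nabla e_v(\vartheta,Y^\theta),\qquad G(\vartheta,\theta)=n^{-1/2}\sum_vg_v(\vartheta,\theta),$$

and write $g_v^*$ and $G_*$ for their values at $\vartheta=\theta=\theta^*$. Then

$$L(\theta,\theta')=\delta\cdot\int_0^1G(\theta+t(\theta'-\theta),\theta')\,dt .\tag{5.1}$$

With $\rho=\|\vartheta-\theta^*\|+\|\theta-\theta^*\|$, Lemma 4.3 and (A2) give

$$\mathbb E_v\|g_v(\vartheta,\theta)-g_v^*\|^j\lesssim\rho,\qquad j=1,2.\tag{5.2}$$

The next lemma identifies the slope of $G$ with the conditional covariance $A$. It does so site by site, so no ergodicity is needed.

**Lemma 5.1.** *We have $\mathbb E_vg_v^*=0$ and*

$$\mathbb E_vg_v(\vartheta,\theta)=-(\mathbb E_va_v)(\theta-\theta^*)+\tilde O(\rho\|\theta-\theta^*\|).$$

*Proof.* Execute only the updates in $S_v$, and mark the resulting states with a tilde. This does not change the output on $B(v,2m+1)$, so it does not change $g_v$.

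Let $\Lambda$ be the ratio of the conditional densities of $X_{S_v}$ under $\theta$ and under $\theta^*$. The restricted run preserves the conditional law under $\theta$. Therefore

$$\mathbb E_v[\Lambda\,g_v(\vartheta,\theta)]=0,$$

and in particular $\mathbb E_vg_v^*=0$.

The expansion is trivial if $\|\theta-\theta^*\|>K^{-2}$. Otherwise put $\bar s=\sum_{w\in B(v,4m+2)}s_w$, which includes every term that depends on $X_{S_v}$. Taylor's formula gives

$$\Lambda=1+(\theta-\theta^*)\cdot(\bar s(X)-\mathbb E_v\bar s(X))+\tilde O(\|\theta-\theta^*\|^2).$$

Substituting this and using (5.2), we get

$$\mathbb E_vg_v(\vartheta,\theta)=-\mathbb E_v[g_v^*\,\bar s(X)^\top](\theta-\theta^*)+\tilde O(\rho\|\theta-\theta^*\|).$$

By Lemma 4.1, $X$ and $\tilde Y$ are i.i.d. given $\tilde U$. Hence

$$\mathbb E_v[g_v^*\,\bar s(X)^\top]=\mathbb E_v\operatorname{Cov}(s_v(\tilde Y),\bar s(\tilde Y)\mid\tilde U).$$

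The terms of $\bar s$ with $w\notin B(v,2m)$ contribute zero covariance. For the other terms $s_w(\tilde Y)=s_w(Y)$, and both conditional covariances are obtained by integrating over $\omega'$ with $(X,\omega)$ fixed. The right side is therefore $\mathbb E_va_v$. □

Fix a $1/n$-net $\mathcal N\subset\Theta$ with $|\mathcal N|\le(3Kn)^d\le e^{K^3}$.

**Lemma 5.2.** *There is an event $\mathcal E$, determined by $(X,\omega,\omega')$, with $\mathbb P(\mathcal E^c)\le e^{-3K^6}$, on which $\|G_*\|\lesssim1$ and, for all $\vartheta,\theta\in\Theta$,*

$$\|G(\vartheta,\theta)-G_*+Ah\|\lesssim\rho\|h\|+\sqrt\rho+n^{-1/2},\tag{5.3}$$

$$L(\theta^*,\theta)\le-2\|h\|^2/K+\tilde O(1).\tag{5.4}$$

*Proof.* Lemma 4.4, applied to $g_v^*$ and to $a_v$, gives

$$\|G_*\|\lesssim1,\qquad \Big\|A-\frac1n\sum_v\mathbb E_va_v\Big\|\lesssim n^{-1/2}.$$

For $\vartheta,\theta\in\mathcal N$, apply it also to $g_v(\vartheta,\theta)-g_v^*$, with $\nu\lesssim\rho$ by (5.2). Together with Lemma 5.1 and $\|h\|/\sqrt n\lesssim\sqrt\rho$, this proves (5.3) on the net.

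Let $r=p_{\theta^*}/p_\theta$. Then $e^{L(\theta^*,\theta)}=r(Y^\theta)/r(X)$. By a change of measure and Lemma 4.1,

$$\mathbb E\,e^{L(\theta^*,\theta)/2}=\mathbb E_{X\sim p_\theta}\sqrt{r(X)r(Y^\theta)}=\big\|k_{\theta,m}\cdots k_{\theta,1}\sqrt r\big\|^2_{L^2(p_\theta)}\le e^{-\|h\|^2/K}.$$

By Markov's inequality, $L(\theta^*,\theta)\le-2\|h\|^2/K+8K^6$ except with probability $e^{-4K^6}$. This proves (5.4) on the net.

Finally, Lemmas 4.3 and 4.4 give $\sum_vJ_v(\theta_0,1/n)\lesssim1$ for each $\theta_0\in\mathcal N$. Moving $\vartheta$ and $\theta$ to nearby net points therefore changes both sides of (5.3) by $\tilde O(n^{-1/2})$, and both sides of (5.4) by $\tilde O(1)$. We have used at most $4e^{2K^3}$ events, each failing with probability at most $e^{-4K^6}$. □

**Corollary 5.1.** *The following hold on $\mathcal E$.*

*(i) For every fixed power $R$, uniformly over $\|h\|,\|h'\|\le R$,*

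$$L^+(\theta,\theta')=\delta\cdot(G_*-Ah')+\tilde O(n^{-1/4}).$$

*(ii) $A\succeq I/K$.*

*(iii) There is a fixed power $K_1$ such that $L^+(\theta,\theta')\le-2K^6$ whenever $\|h'\|\ge K_1(1+\|h\|)$.*

*Proof.* For (i), insert (5.3) into (5.1). Here $\rho\lesssim n^{-1/2}$, and the prior contributes $\tilde O(n^{-1/2})$.

For (ii), take $h=tz$, where $z$ is a unit vector and $t$ is a fixed power. Comparing (i) with (5.4) gives

$$t^2z^\top Az\ge2t^2/K-K^c(1+t),$$

with $c$ independent of $t$. Choose $t=2K^{c+1}$.

For (iii), note that (5.3) implies $\|G(\vartheta,\theta')\|\lesssim1+\|h'\|$. Also,

$$L(\theta,\theta')=L(\theta^*,\theta')-h\cdot\int_0^1G(\theta^*+t(\theta-\theta^*),\theta')\,dt .$$

By (5.4), $L^+(\theta,\theta')\le-2\|h'\|^2/K+K^c(1+\|h\|)(1+\|h'\|)$ for an absolute constant $c$. A large fixed power $K_1$ now suffices. □

By Markov's inequality, the constraint

$$\mathbb P(\mathcal E^c\mid X,\omega)\le e^{-2K^6}\tag{5.5}$$

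holds with probability at least $1-1/n$. It implies $A\succeq I/K$, because $A$ is a function of $(X,\omega)$. It also implies $\|\xi\|\lesssim1$, because $\xi=\mathbb E[G_*\mid X,\omega]$ and $\|G_*\|\le2K\sqrt n$ always.

## 6. Drift Towards the True Parameter

We use the Lyapunov function $u(h)=\frac12h^\top Ah$. Near the true parameter, the chain almost never increases $u$ by much, and it often decreases $u$ substantially.

**Lemma 6.1.** *Assume (5.5). There are fixed powers $K_2$ and $R_0$ such that, for every fixed power $R$ and all $\|h\|\le R$,*

$$P(h,\{u>u(h)+K_2\})\le2e^{-2K^6},\tag{6.1}$$

$$P(h,\{u\le u(h)-100K_2\})\ge1/15\qquad\text{if }\|h\|\ge R_0.\tag{6.2}$$

*The exponents of $K_2$ and $R_0$ do not depend on $R$.*

*Proof.* Work on $\mathcal E$. If $\|h'\|\ge K_1(1+\|h\|)$, then $L^+\le-2K^6$. Otherwise Corollary 5.1(i) applies with error at most $1$, and

$$L^+\le u(h)-u(h')+\delta\cdot G_*-\tfrac12\delta^\top A\delta+1\le u(h)-u(h')+\tfrac K2\|G_*\|^2+1 .$$

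Choose $K_2$ so that $K_2\ge\frac K2\|G_*\|^2+1+2K^6$ on $\mathcal E$. Every proposal with $u(h')>u(h)+K_2$ then has $L^+\le-2K^6$. Adding the conditional probability of $\mathcal E^c$ gives (6.1).

With probability at least $\frac12(\Phi(-1)-0.01)>0.07$, the proposal is Gaussian and satisfies

$$\delta\cdot Ah\le-\sigma\|Ah\|\le-\|h\|/K^2,\qquad\|\delta\|^2\le100d\sigma^2 .$$

Such a proposal lies in $\Theta$. On $\mathcal E$ it satisfies

$$u(h')-u(h)\le-\|h\|/K^2+\tilde O(1),\qquad L^+\ge\|h\|/K^2-\tilde O(1),$$

with exponents independent of $R$. For a large fixed power $R_0$, it is therefore accepted and lowers $u$ by at least $100K_2$. This proves (6.2). □

## 7. Positive Harris Recurrence

Since $|L^+|\le2nK^2+K^2$, the kernel $P(\theta,\cdot)$ dominates a positive multiple of the uniform law on $\Theta$, uniformly in $\theta$. This is Doeblin's condition, and it proves Theorem 3.1(a); see [19, Chapter 16].

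That minorization is exponentially weak in $n$. We need a much better return probability, including from any spurious attractor that a non-concave model may have. It comes from Lemma 4.1.

**Lemma 7.1.** *With probability at least $1-2/n$ over $(X,\omega)$,*

$$\inf_{\theta\in\Theta}P(\theta,\{\|h'\|\le1\})\ge e^{-K^5}.\tag{7.1}$$

*Proof.* Let $\ell_\theta=\log(f_\theta/f_{\theta^*})$. Given $U$, the variables $X$ and $Y$ are i.i.d. Hence

$$\mathbb P(\ell_{\theta_0}(Y)\ge\ell_{\theta_0}(X)\mid X,\omega)$$

is a $p$-value: it is at most $x$ with probability at most $x$. With probability at least $1-1/n$, it is therefore at least $e^{-2K^3}$ for every $\theta_0\in\mathcal N$.

Put $\varrho=e^{-4K^3}$. By Lemma 4.3 and Markov's inequality, with probability at least $1-1/n$,

$$\mathbb P\big(Y^{\theta'}\ne Y\text{ for some }\|\theta'-\theta^*\|\le\varrho\mid X,\omega\big)\le2K^3n^2\varrho\le\tfrac12e^{-2K^3}.$$

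Assume both events. Fix $\theta\in\Theta$, a net point $\theta_0$ within $1/n$ of it, and $\theta'$ within $\varrho$ of $\theta^*$. With conditional probability at least $\frac12e^{-2K^3}$, we have both $Y^{\theta'}=Y$ and $\ell_{\theta_0}(Y)\ge\ell_{\theta_0}(X)$. In that case

$$L(\theta,\theta')=[\ell_{\theta'}(X)-\ell_{\theta'}(Y)]+[\ell_\theta(Y)-\ell_\theta(X)]\ge-2nK\varrho-2K,$$

so $L^+\ge-2K^2$. Such a $\theta'$ is proposed with probability at least $\frac12(\varrho/K)^d\ge e^{-5K^4}$. Multiplying these bounds gives (7.1). □

In Sections 8 and 9, we call $(X,\omega)$ *regular* if it satisfies (5.5) and (7.1). This has probability at least $1-3/n$.

## 8. Concentration and Shape of the Invariant Distribution

Fix a regular $(X,\omega)$, and regard $\pi_n$ as a law for $h$.

**Lemma 8.1.** *There is a fixed power $R_1$ such that $\pi_n(\|h\|>R_1)\le e^{-K^5}$.*

*Proof.* Define

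$$W=e^{u/(100K_2)},\qquad w_0=e\sup_{\|h\|\le R_0}W(h),\qquad\bar W=\min\{W,w_0e^{K^6}\}.$$

Since $u(h)\ge\|h\|^2/(2K)$, the set $D=\{W<w_0e^{K^6}\}$ lies in a ball whose radius $R_1$ is a fixed power.

For $h\in D$ with $\|h\|\ge R_0$, Lemma 6.1 gives

$$P\bar W(h)\le\big(\tfrac{14}{15}e^{0.01}+\tfrac1{15}e^{-1}\big)W(h)+2e^{-2K^6}w_0e^{K^6}\le\bar W(h)+w_0 .$$

For $\|h\|<R_0$, (6.1) gives $P\bar W(h)\le2w_0$. Outside $D$ the function $\bar W$ takes its maximal value, so (7.1) gives

$$P\bar W(h)-\bar W(h)\le-e^{-K^5}w_0(e^{K^6}-1).$$

The integral of $P\bar W-\bar W$ under $\pi_n$ is zero. Hence $\pi_n(D^c)\le2e^{K^5}/(e^{K^6}-1)\le e^{-K^5}$. □

Let $\mu=A^{-1}\xi$ and $\gamma=N(\mu,A^{-1})$. Define a kernel $Q$ on $\mathbb R^d$ as follows. With probability $1/2$ it stays put. Otherwise it proposes $\delta\sim N(0,\sigma^2I)$ and accepts with probability

$$a(h,\delta)=\mathbb E\min\big\{1,\exp\big(\delta\cdot(Z-A(h+\delta-\mu))\big)\big\},\qquad Z\sim N(0,A).$$

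The same matrix $A$ appears as the slope and as the noise covariance. This is what makes $\gamma$ invariant.

**Lemma 8.2.** *The kernel $Q$ is reversible for $\gamma$. For every fixed power $R$, there is a fixed power $t_R$ such that $\|Q^t(h,\cdot)-\gamma\|_{\rm TV}\le1/n$ for all $\|h\|\le R$ and $t\ge t_R$.*

The proof is in Appendix A.

**Lemma 8.3.** *For every fixed power $R$,*

$$\sup_{\|h\|\le R}\|P(h,\cdot)-Q(h,\cdot)\|_{\rm TV}\lesssim n^{-1/4}.$$

*Proof.* A uniform proposal lands in $\{\|h'\|\le K_1(1+R)\}$ with probability at most $(KK_1(1+R)/\sqrt n)^d\lesssim n^{-1/2}$. If it lands elsewhere, it is accepted with probability at most $2e^{-2K^6}$, by Corollary 5.1(iii) and (5.5). The uniform proposals thus match the holding step of $Q$.

A Gaussian proposal has $\|\delta\|\le K^3$ except with probability $1/n$. For such $\delta$, Corollary 5.1(i) shows that its acceptance probability is

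$$\mathbb E\big[\min\{1,e^{\delta\cdot(G_*-Ah')}\}\mid X,\omega\big]+\tilde O(n^{-1/4}).$$

Now $G_*=\xi-n^{-1/2}(s(Y)-\mathbb E[s(Y)\mid U])$. The integrand takes values in $[0,1]$ and is monotone in $\delta\cdot G_*$. Lemma 4.2, applied to half-spaces, therefore lets us replace $G_*$ by $\xi+Z$ at a cost of $\tilde O(n^{-1/2})$. The result is $a(h,\delta)$. □

## 9. Calibration of the Invariant Distribution

We now prove parts (b), (c) and (d) of Theorem 3.1.

*Proof of (b).* Let $(X,\omega)$ be regular. Lemmas 8.1 and 8.3 give

$$\|\pi_n-\pi_nQ\|_{\rm TV}=\|\pi_nP-\pi_nQ\|_{\rm TV}\lesssim n^{-1/4}.$$

Take $t=\lceil t_{R_1}\rceil$. By telescoping and Lemma 8.2,

$$\|\pi_n-\gamma\|_{\rm TV}\le t\|\pi_n-\pi_nQ\|_{\rm TV}+\|\pi_nQ^t-\gamma\|_{\rm TV}\lesssim n^{-1/4}.$$

In the original coordinates, $\gamma$ is $N(\hat\theta,(nA)^{-1})$. □

*Proof of (c).* The event $\{A\succeq I/K\}$ is determined by $U$ and has probability at least $1-3/n$. On it, $(nA)^{1/2}(\hat\theta-\theta^*)=A^{-1/2}\xi$. Lemma 4.2 gives the first inequality.

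For regular $(X,\omega)$, part (b) yields

$$\pi_n\{z\cdot h\le0\}=\Phi(-\tilde z\cdot A^{-1/2}\xi)+\tilde O(n^{-1/4}),\qquad\tilde z=A^{-1/2}z/\|A^{-1/2}z\| .$$

The unit vector $\tilde z$ is determined by $U$. By Lemma 4.2, the distribution function of the first term on the right is within $\tilde O(n^{-1/2})$ of the uniform one. This gives the second inequality.

Let $\bar h$ and $\bar C$ be the mean and covariance of $h$ under $\pi_n$. Outside a ball whose radius is a large fixed power, the integral of $1+\|h\|^2$ is at most $1/n$ under both $\gamma$ and $\pi_n$. For $\pi_n$ this follows from Lemma 8.1 and $\|h\|^2\le K^2n$. Part (b) then gives

$$\bar h=\mu+\tilde O(n^{-1/4}),\qquad\bar C=A^{-1}+\tilde O(n^{-1/4}).$$

Since $I/K\preceq A\preceq K^3I$ and $\|\xi\|\lesssim1$, we obtain

$$\|\bar C^{-1/2}\bar h\|=\|A^{-1/2}\xi\|+\tilde O(n^{-1/4}).$$

Apply Lemma 4.2 to balls. The norm of a standard normal vector has a density bounded by an absolute constant, so the third inequality follows. □

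*Proof of (d).* Let $\|h_0\|\le K$ and $t=\lceil t_K\rceil$. Except with probability $t/n$, the $Q$-chain from $h_0$ stays in the ball of radius $K+tK^3$ for $t$ steps. Couple the two chains step by step, using Lemma 8.3 on this ball. This gives

$$\|P^t(h_0,\cdot)-Q^t(h_0,\cdot)\|_{\rm TV}\lesssim n^{-1/4}.$$

Lemma 8.2 and part (b) prove the claim at time $t$. The distance to $\pi_n$ cannot increase afterwards. □

## 10. Results for Exponential Family

Suppose that $e_v(\theta,x)=\theta\cdot\phi_v(x)+c_v(x)$, and put $\phi=\sum_v\phi_v$. Here CD supplies the warm start. Its projected update is

$$\theta\leftarrow\Pi_\Theta\Big(\theta+\frac\eta n\big(\phi(X)-\phi(Y^\theta)\big)\Big),\tag{10.1}$$

which we run with the stored $\omega$ and a fresh $\omega'$.

**Theorem 10.1.** *There are absolute constants $C_1,C_2$ with the following property. Assume (A1)–(A5) for an exponential family, and let $X\sim p_{\theta^*}$. From any point of $\Theta$, run $\lceil K^{C_1+3}\rceil$ steps of (10.1) with $\eta=K^{-C_1}$, followed by $\lceil K^{C_2}\rceil$ steps of the half-frozen exchange algorithm. With probability at least $1-K^{C_2}n^{-1/4}$ over $(X,\omega)$, the law of the output is within $K^{C_2}n^{-1/4}$ of $\pi_n$ in total variation. The procedure uses $nK^{O(1)}$ single-site updates.*

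*Proof.* Under (5.5), the event $\mathcal E$ holds at all the CD steps except with conditional probability $1/n$. Now $G=G(\vartheta,\theta)$ does not depend on $\vartheta$, and $L(\theta^*,\theta)=h\cdot G$. Lemma 5.2 gives an absolute constant $c$ such that

$$h\cdot G\le-2\|h\|^2/K+K^c,\qquad\|G\|^2\le K^c(1+\|h\|^2).$$

Projection onto $\Theta$ does not increase the distance to $\theta^*$. For $C_1=c+1$, the next iterate $h^+$ therefore satisfies

$$\|h^+\|^2\le\|h+\eta G\|^2\le(1-\eta/K)\|h\|^2+3\eta K^c .$$

Initially $\|h\|^2\le K^2n$, so the CD phase ends with $\|h\|^2\le1+3K^{c+1}$. Apply Theorem 3.1(d) with $K$ replaced by a fixed power. Each step uses at most $2mn$ updates. □

## 11. Examples

### 11.1. Independent Observations

Let the graph have no edges. Let every layer apply to each observation the same reversible kernel $k_\theta$, with norm at most $\lambda<1$ on centered functions in $L^2$. Write $H(\theta)$ for the Hellinger affinity between the one-observation laws at $\theta$ and $\theta^*$. The left side of (A4) factorizes and is at most

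$$\big[1-(1-\lambda^{2m})(1-H(\theta)^2)\big]^n .$$

Thus (A4) holds, already for $m=1$, if $(1-\lambda^2)(1-H(\theta)^2)\ge\|\theta-\theta^*\|^2/K$.

This covers a fixed binary restricted Boltzmann machine, with the hidden units summed out and the block Gibbs kernel. We need a compact convex $\Theta$ on which $\theta^*$ is interior and identifiable, with nonsingular Fisher information. Concavity of the likelihood plays no role.

Let $\mathcal I$ be the Fisher information of one observation. Lemma 4.1 and the law of total covariance give

$$\mathcal I\succeq\mathbb EA=\mathcal I-\operatorname{Cov}(k_{\theta^*}^ms_v)\succeq(1-\lambda^{2m})\mathcal I .$$

By Lemma 4.4, $A=\mathbb EA+\tilde O(n^{-1/2})$ with high probability. The limiting covariance is therefore within a factor $(1-\lambda^{2m})^{-1}$ of the Cramér–Rao bound, while the limiting coverage is correct for every $m$.

### 11.2. Ising Models

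Take graphs of bounded degree without isolated sites, and let

$$p_\theta(x)\propto\exp\Big(\beta\sum_{\{v,w\}\text{ edge}}x_vx_w+\nu\sum_vx_v\Big),\qquad x_v=\pm1 .$$

Here $\theta=(\beta,\nu)$ ranges over a fixed compact convex set, with $\theta^*$ in its interior and a fixed prior satisfying (A1). Fix $m$ and $\sigma$, and use heat-bath layers, the first of which updates a maximal independent set $I_1$.

Let $H_v(X)$ be the Hellinger affinity between the conditional laws at $v$ under $\theta$ and $\theta^*$. The left side of (A4) is at most

$$\big\|k_{\theta,1}\sqrt{p_{\theta^*}/p_\theta}\big\|^2_{L^2(p_\theta)}=\mathbb E\prod_{v\in I_1}H_v(X)^2 .$$

For at least one of the two constant patterns on the neighbors of $v$, we have $H_v^2\le1-c\|\theta-\theta^*\|^2$. Here and below, $c>0$ depends only on $\Theta$ and the degree bound.

Keep $cn$ sites of $I_1$ at mutual distance at least $4$, and condition on $X$ outside their unit balls. The patterns in these balls are then independent, and each pattern has probability at least $c$. The expectation is therefore at most $(1-c^2\|\theta-\theta^*\|^2)^{cn}$. So Theorems 3.1 and 10.1 apply with $K=O(\log n)$ at every temperature. The same argument works when $\beta$ is known.

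The exact posterior need not be calibrated in this setting.

**Proposition 11.1.** *Let $\beta$ be known, let $\nu\in[-1,1]$ have a fixed prior satisfying (A1), and let $\nu^*=0$. Put $\bar X=n^{-1}\sum_vX_v$, and suppose that $|\bar X|\to m_0>0$ in probability. For each $\alpha\in(0,1)$, the coverage of the equal-tailed $(1-\alpha)$ credible interval tends to $0$ under the exact posterior, and to $1-\alpha$ under $\pi_n$.*

*Proof.* The claim about $\pi_n$ follows from Theorem 3.1(c). For the exact posterior, assume by symmetry that $\bar X>0$, and put $t=n\nu$. The likelihood ratio against $\nu=0$ is

$$e^{t\bar X}\big/\,\mathbb E_{\nu=0}\cosh(t\bar X).$$

Its integral over $t<0$ is at most $1/\bar X$. On each fixed interval $[0,T]$, it converges uniformly in probability to $e^{tm_0}/\cosh(tm_0)\ge1$. The posterior odds of $\{\nu<0\}$ are thus at most $O(1/(m_0T))+o_p(1)$ for every $T$. They tend to zero, so the equal-tailed interval lies strictly to the right of $0$ with probability tending to one. □

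The hypothesis on $\bar X$ holds for the ferromagnet on random regular graphs of degree at least three, below the critical temperature [20].

## Appendix A: Proof of Lemma 8.2

Put $\tau^2=\delta^\top A\delta$ and $\Delta=\log(\gamma(h+\delta)/\gamma(h))$. Then

$$a(h,\delta)=\mathbb E\min\{1,e^{\Delta+\zeta}\},\qquad\zeta\sim N(-\tau^2/2,\tau^2).$$

For bounded $g$, we have $\mathbb E[e^\zeta g(\zeta)]=\mathbb Eg(-\zeta)$. This gives $a(h,\delta)=e^\Delta a(h+\delta,-\delta)$, which is detailed balance.

We also have $\mathbb E\min\{1,e^\zeta\}=2\Phi(-\tau/2)\ge\frac12e^{-\tau^2/4}$. Using $\min\{1,xy\}\ge\min\{1,x\}\min\{1,y\}$ on one side and Jensen's inequality on the other, we get

$$\tfrac12e^{-\tau^2/4}\min\{1,e^\Delta\}\le a(h,\delta)\le\min\{1,e^\Delta\}.\tag{A.1}$$

Let $\bar\lambda=bM^2$, let $q_\sigma$ be the density of $N(0,\sigma^2I)$, and define $\sigma_1^{-2}=\sigma^{-2}+\bar\lambda/2$. By (4.1) and (A5),

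$$q_\sigma(\delta)e^{-\tau^2/4}\ge(1+\bar\lambda\sigma^2/2)^{-d/2}q_{\sigma_1}(\delta)\ge K^{-1}q_{\sigma_1}(\delta).$$

So the Dirichlet form of $Q$ is at least $1/(4K)$ times that of the random-walk Metropolis kernel for $\gamma$ with step size $\sigma_1$.

Andrieu, Lee, Power and Wang [21, Theorem 1] bound the spectral gap of that kernel. If the negative log-density of the target is $\underline\lambda$-strongly convex and $\bar\lambda$-smooth, the gap is at least

$$c\,\underline\lambda\,\sigma_1^2\exp(-2\bar\lambda d\sigma_1^2),$$

with $c>0$ absolute. Here $\underline\lambda=1/K$. By (A5), the spectral gap of $Q$ is at least the reciprocal of a fixed power. Its spectrum is non-negative because it is lazy.

It remains to pass from the point $h$ to a bounded density. At least one of $\pm\delta$ has $\Delta\ge-\tau^2/2$. By (A.1), Jensen's inequality and (A5), the chain moves at each step with probability at least

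$$\tfrac18\mathbb Ee^{-3\tau^2/4}\ge1/(8K).$$

The position after the first move is independent of the time of that move. By the upper bound in (A.1), its density relative to $\gamma$ is at most

$$4Kq_\sigma(0)/\gamma(h)\le\exp(\tilde O(1))\qquad\text{for }\|h\|\le R .$$

The first move occurs by time $t/2$ except with probability $e^{-\lfloor t/2\rfloor/(8K)}$. During the remaining steps, the $L^2(\gamma)$ distance to equilibrium contracts at the rate given by the spectral gap. For a sufficiently large fixed power $t_R$, both errors are at most $1/(2n)$ whenever $t\ge t_R$. □
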